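# On ill-posedness of data assimilation with stationary covariances on a bounded convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the state and the data error be independent stationary Gaussian fields, observed on a bounded convex domain and taking values in a Sobolev space $H^t$, $t\ge0$. If their spectral densities are nonincreasing along rays, then the Kalman gain is bounded if and only if the two covariances are proportional. When they are not, no version of the posterior is weakly continuous at any data vector. For arbitrary spectral densities, the same holds on almost every dilate of the domain, and exceptional dilates occur. For nonproportional Matérn covariances on $L^2$, we find the exact order of the norm of the gain when $\varepsilon I$ is added to the data error covariance and $\varepsilon\to0$.

## 1. Introduction

Covariance models for spatial fields are often stationary, while the data cover only a bounded region. The stability of the analysis at high resolution then leads to a question in function space: does the posterior depend continuously on the data? See [16, 11] for this notion of well-posedness.

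Kasanický and Mandel [8] studied the observation $Y=X+W$ in a Hilbert space, with independent $X\sim\mathcal N(0,P)$ and $W\sim\mathcal N(0,R)$. If $R$ has positive lower bound, then the Kalman gain $P(P+R)^{-1}$ and the Bayes formula are defined for all data, but the noise is only a cylindrical measure. For commuting $P$ and $R$, they proved that the lower bound is also necessary for the normalizing constant in the Bayes formula to be positive for all data.

That converse concerns a particular formula. In their ill-posed example $P=R$, the conditional distribution is $\mathcal N(y/2,P/2)$, which is continuous in $y$. In fact, the gain has norm at most one whenever the covariances commute. One may therefore hope that the lower bound is unnecessary for the usual covariance models.

Gaussian conditional distributions exist for almost all data in great generality [15]. LaGatta [10] showed that a continuous version exists exactly when the gain is bounded; see also the compatible case in [9]. These criteria do not say which covariances have a bounded gain. For rational spectral densities and related elliptic classes, it is classical that optimal filters on a bounded region may contain terms supported on the boundary [18, 13]. Remark 10 compares that theory with the present results.

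We show that, for stationary fields on a bounded convex domain, the hope fails in essentially every nontrivial case. In items 1–3 below, both fields have spectral densities and take values in $H^t$, $t\ge0$.

1. Theorem 5: If the densities are nonincreasing along rays, or if $t=0$ and the covariance functions are Lipschitz, then the gain is bounded only when $P$ and $R$ are proportional. Without either assumption, this holds on almost every dilate of the domain.
2. Example 7: "Almost every" cannot be replaced by "every", and "Lipschitz" cannot be replaced by any smaller Hölder exponent.
3. Theorem 9: In the cases covered by item 1, the posterior for nonproportional covariances is discontinuous at every data vector.
4. Theorem 8: For nonproportional Matérn covariances on $L^2$, let the spectral density of the data decay like $|\xi|^{-2\sigma}$. Then $\|P(P+R+\varepsilon I)^{-1}\|$ has exact order $1$, $\sqrt{\log(1/\varepsilon)}$, or $\varepsilon^{-1/2+1/(4\sigma)}$, according as $\sigma<1/2$, $\sigma=1/2$, or $\sigma>1/2$.

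Section 2 fixes the setting. Section 3 treats 3DVAR and the Kalman filter, and Section 4 treats the posterior measure.

## 2. Notation

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let it contain the closed ball of radius $a>0$ about the origin. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Positive constants $C,c$ may change from line to line, and $\asymp$ denotes a two-sided bound. Throughout, $0<\delta\le1/2$ and $\lambda=1-\delta$.

Let $t=m+\theta\ge0$, with $m$ an integer and $0\le\theta<1$. For an open set $A$, put
$$
(f,g)_A=\sum_{|\gamma|\le m}\int_A\partial^\gamma f\,\overline{\partial^\gamma g}
+\sum_{|\gamma|=m}\iint_{A\times A}\frac{(\partial^\gamma f(x)-\partial^\gamma f(x'))\overline{(\partial^\gamma g(x)-\partial^\gamma g(x'))}}{|x-x'|^{d+2\theta}}\,dx\,dx',
\tag{1}
$$
omitting the second sum if $\theta=0$. The state space is $\mathcal H=H^t(\Omega)$, with inner product $(\cdot,\cdot)_\Omega$ and norm $|\cdot|$. Random fields are real, and spaces are complexified when we use Fourier transforms.

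The dual $\mathcal H'$ consists of the elements of $H^{-t}(\mathbb R^d)$ supported in $\overline\Omega$, and $\mathcal D=C_c^\infty(\Omega)$ is dense in it. These facts hold on every bounded Lipschitz domain [12, Theorems 3.29 and 3.30]. The duality pairing $\langle u,y\rangle$ is bilinear. For $\zeta\in\mathbb C^d$, let $e_\zeta(x)=e^{i\zeta\cdot x}$. The Fourier transform $\hat u(\zeta)=\langle u,e_\zeta\rangle$ of $u\in\mathcal H'$ is an entire function.

The state $X$ and the data error $W$ are independent, centered, stationary Gaussian fields, possibly generalized, and $Y=X+W$ is observed on $\Omega$. Their spectral measures $p$ and $r$ are nonnegative, even and tempered. Put
$$
w=p+r,\qquad k=\frac{dp}{dw}\in[0,1],\qquad \mathcal E=L^2(w),
$$
and denote the inner product and norm of $\mathcal E$ by $(\cdot,\cdot)_w$ and $\|\cdot\|_w$. A measure and its Lebesgue density are denoted by the same letter. We always assume that
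$$
\|\hat u\|_w\le C\|u\|_{\mathcal H'}\quad\text{for all }u\in\mathcal H'.
\tag{2}
$$
The covariances $P,R:\mathcal H'\to\mathcal H$ are then the bounded symmetric operators given by
$$
\langle\bar v,Pu\rangle=\int\hat u\,\overline{\hat v}\,dp,\qquad
\langle\bar v,Ru\rangle=\int\hat u\,\overline{\hat v}\,dr .
$$
The Riesz identification of $\mathcal H'$ with $\mathcal H$ turns them into the usual covariance operators. Let $S=P+R$. We call $P$ and $R$ *proportional* if $P=\kappa S$ for a constant $\kappa$.

We have $\operatorname{Tr}S=\int|e_\xi|^2\,dw(\xi)$ and $|e_\xi|\asymp\langle\xi\rangle^t$. Hence both fields have $\sigma$-additive distributions on $\mathcal H$ if and only if
$$
\int\langle\xi\rangle^{2t}\,dw(\xi)<\infty .
\tag{3}
$$
Condition (3) implies (2).

We call $w$ *rich* if no nonzero entire function on $\mathbb C^d$ vanishes on its support. This holds whenever $w$ has a nonzero absolutely continuous part. If $w$ is rich, then $S$ is injective and has dense range.

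For an open set $A$, let $\mathcal E_A$ be the closure in $\mathcal E$ of $\{\hat\varphi:\varphi\in C_c^\infty(A)\}$, and let $Q_A$ be the orthogonal projection onto $\mathcal E_A$. It represents conditioning on the data in $A$. Put
$$
Q=Q_\Omega,\qquad \Pi_\delta=Q_\Omega-Q_{\lambda\Omega}.
$$
The orthogonal projection $\Pi_\delta$ represents the information added by the layer $\Omega\setminus\lambda\Omega$. None of these projections depends on $t$. By (2) and density, every $u\in\mathcal H'$ satisfies
$$
\hat u\in\mathcal E_\Omega,\qquad \|\Pi_\delta\hat u\|_w=\operatorname{dist}(\hat u,\mathcal E_{\lambda\Omega}).
\tag{4}
$$
Finally, fix a countable dense subset $\mathcal G$ of the Schwartz space.

## 3. Data assimilation

### 3.1. 3DVAR

With zero forecast mean, 3DVAR minimizes $|x|_{P^{-1}}^2+|y-x|_{R^{-1}}^2$, where each form is infinite outside its Cameron–Martin space. For real $u\in\mathcal H'$,
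$$
|x|_{P^{-1}}^2\ge2\langle u,x\rangle-\langle u,Pu\rangle,
$$
with equality exactly when $x=Pu$. Adding the same inequality for $R$ and $y-x$ shows that the unique minimizer for $y=Su$ is $x=Pu$. Thus the minimizer is continuous on the range of $S$ if and only if
$$
|Pu|\le C|Su|\quad\text{for all }u\in\mathcal H'.
\tag{5}
$$
Equivalently, $KS=P$ for some bounded operator $K$ on $\mathcal H$. In this case we say that *the gain is bounded*.

**Example 1.** If $P$ and $R$ commute as operators on $\mathcal H$, then $PR\ge0$, so (5) holds with $C=1$. This applies to any two continuous $2\pi$-periodic covariance functions on $L^2(-\pi,\pi)$. Their spectral measures are supported on the integers, so $w$ is not rich.

### 3.2. Kalman filter

Suppose that the gain is bounded, and define its transpose $L$ by $\langle Lu,y\rangle=\langle u,Ky\rangle$. Then $SL=P$, that is, $(\widehat{Lu},\hat v)_w=(k\hat u,\hat v)_w$ for all $v\in\mathcal H'$. By (4),
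$$
\widehat{Lu}=Q(k\hat u).
\tag{6}
$$

We first show that, if a thin boundary layer adds little information, then a bounded gain must be a scalar.

**Lemma 2.** *Assume that $w$ is rich, the gain is bounded, and*
$$
\liminf_{\delta\to0}\ \delta^{-1}\|\Pi_\delta(k\hat\varphi)\|_w\,\|\Pi_\delta G\|_w=0
\quad\text{for all }\varphi\in\mathcal D,\ G\in\mathcal G.
\tag{7}
$$
*Then $P$ and $R$ are proportional. Condition (3) is not required.*

*Proof.* Fix a coordinate $j$. Let $h$ be $a\delta/2$ times the $j$th unit vector, and let $A=(1-\delta/2)\Omega$. By convexity, both $A$ and $A+h$ contain $\lambda\Omega$ and are contained in $\Omega$.

The selfadjoint operator $Z=Q_{A+h}-Q_A$ has norm at most one, and it vanishes on $\mathcal E_{\lambda\Omega}$ and on $\mathcal E_\Omega^\perp$. Hence $Z=\Pi_\delta Z\Pi_\delta$. With $F=k\hat\varphi$, this gives
$$
|(ZF,G)_w|\le\|\Pi_\delta F\|_w\|\Pi_\delta G\|_w.
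\tag{8}
$$

Multiplication by $e^{ih\cdot\xi}$ is a unitary operator $U_h$ on $\mathcal E$, and $Q_{A+h}=U_hQ_AU_{-h}$. Therefore
$$
(ZF,G)_w=\big(Q_A(U_{-h}F-F),U_{-h}G\big)_w+\big(Q_AF,U_{-h}G-G\big)_w.
$$
As $\delta\to0$, $Q_A\to Q$ strongly, because each test function in $\Omega$ is eventually supported in $A$. Since $\xi_jF$ and $\xi_jG$ belong to $\mathcal E$, we obtain
$$
|h|^{-1}(ZF,G)_w\longrightarrow-i\,(Q(\xi_jF),G)_w+i\,(QF,\xi_jG)_w .
$$
By (7) and (8), the limit is zero. The tempered measure $(\xi_jQF-Q(\xi_jF))\,w$ thus annihilates a dense set of Schwartz functions, so it vanishes.

Since $\xi_j\hat\varphi=\widehat{i\partial_j\varphi}$, identity (6) now gives
$$
\zeta_j\,\widehat{L\varphi}(\zeta)=\widehat{L(i\partial_j\varphi)}(\zeta)
$$
for $w$-almost all $\zeta$. Both sides are entire and $w$ is rich, so the identity holds on all of $\mathbb C^d$. It reads $\zeta_j\langle\varphi,Ke_\zeta\rangle=\langle i\partial_j\varphi,Ke_\zeta\rangle$. Consequently,
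$$
\partial_j(Ke_\zeta)=i\zeta_jKe_\zeta,\qquad j=1,\dots,d,
$$
as distributions on $\Omega$. Since $\Omega$ is connected, $Ke_\zeta=\kappa(\zeta)e_\zeta$ for a scalar $\kappa(\zeta)$.

Near any point, $\kappa=\widehat{L\varphi}/\hat\varphi$ for a suitable $\varphi$, so $\kappa$ is entire. Its values are eigenvalues of $K$, so $|\kappa|\le\|K\|$. By Liouville's theorem, $\kappa$ is constant. Thus $L=\kappa I$ on the dense set $\mathcal D$, and $P=\kappa S$. ∎

The next two lemmas estimate the two factors in (7).

**Lemma 3.** *Suppose that $w$ has a density and, for some $N\ge0$,*
$$
w(\rho\xi)\le\rho^Nw(\xi)\quad\text{for all }\rho\ge1,\ \xi\ne0.
\tag{9}
$$
*Then $\|\Pi_\delta G\|_w^2=O(\delta)$ for every $G\in\mathcal G$. For arbitrary $w$, the same conclusion holds with $\Omega$ replaced by $\rho\Omega$, for almost every $\rho>0$.*

*Proof.* The dilation $DF(\xi)=F(\lambda\xi)$ satisfies $\|DF\|_w^2\le\lambda^{-d-N}\|F\|_w^2$ by (9), and it maps $\mathcal E_\Omega$ into $\mathcal E_{\lambda\Omega}$. Also $\|G-DG\|_w\le C\delta$, because $G$ is a Schwartz function. Hence
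$$
\|G-Q_{\lambda\Omega}G\|_w\le\|G-DG\|_w+\|D(G-QG)\|_w\le\|G-QG\|_w+C\delta .
$$
It follows that
$$
\|\Pi_\delta G\|_w^2=\|G-Q_{\lambda\Omega}G\|_w^2-\|G-QG\|_w^2\le C\delta .
$$

For arbitrary $w$, the countably many functions $\rho\mapsto\|Q_{\rho\Omega}G\|_w^2$, $G\in\mathcal G$, are nondecreasing. At almost every $\rho$, all of them have a finite derivative, which gives the second assertion. ∎

The $\sigma$-additivity of the data distribution enters through the other factor.

**Lemma 4.** *Assume (3). Then $\|\Pi_\delta\hat u\|_w^2=o(\delta)$ for every $u\in\mathcal H'$. If, in addition, $t=0$ and*
$$
\int(1-\cos(x\cdot\xi))\,dw(\xi)\le C|x|\quad\text{for all }x\in\mathbb R^d,
\tag{10}
$$
*then $\|\Pi_\delta\hat u\|_w=o(\delta)$.*

*Proof.* Choose $f\in\mathcal H$ with $\langle u,y\rangle=(y,f)_\Omega$ for all $y$. Define $v$ by $\langle v,y\rangle=(y,f)_{\lambda\Omega}$. This is a bounded functional on $H^t(\lambda\Omega)$, so $\hat v\in\mathcal E_{\lambda\Omega}$.

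By (1), the form $[y,f]=(y,f)_\Omega-(y,f)_{\lambda\Omega}$ is positive semidefinite. Therefore
$$
|\hat u(\xi)-\hat v(\xi)|^2=|[e_\xi,f]|^2\le[e_\xi,e_\xi]\,[f,f].
$$
In each integral defining $[e_\xi,e_\xi]$, at least one variable lies in $\Omega\setminus\lambda\Omega$, which has volume $O(\delta)$. For $\theta>0$, we also have $\int_{\mathbb R^d}|e^{i\xi\cdot z}-1|^2|z|^{-d-2\theta}dz=C|\xi|^{2\theta}$. Thus $[e_\xi,e_\xi]\le C\delta\langle\xi\rangle^{2t}$, and (4) gives
$$
\|\Pi_\delta\hat u\|_w^2\le C\delta\,[f,f]\int\langle\xi\rangle^{2t}dw .
$$
By dominated convergence, $[f,f]\to0$ as $\delta\to0$. This proves the first assertion.

For the second, $u\in L^2(\Omega)$, and we move the part of $u$ in the layer inwards. Define $v\in L^2(\lambda\Omega)$ by
$$
\hat v(\xi)=\int_{\lambda\Omega}u(x)e^{i\xi\cdot x}dx+\int_{\Omega\setminus\lambda\Omega}u(x)e^{i\lambda\xi\cdot x}dx .
$$
By (10), $\|e^{i\xi\cdot x}-e^{i\lambda\xi\cdot x}\|_w\le C\sqrt\delta$ for $x\in\Omega$. The Minkowski and Cauchy–Schwarz inequalities give
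$$
\|\hat u-\hat v\|_w\le C\sqrt\delta\int_{\Omega\setminus\lambda\Omega}|u|
\le C\delta\,\|u\|_{L^2(\Omega\setminus\lambda\Omega)}=o(\delta).\qquad∎
$$

**Theorem 5.** *Assume that (3) holds and $w$ is rich. Suppose that either*

*(a) $w$ has a density satisfying (9), or*

*(b) $t=0$ and (10) holds.*

*Then the gain is bounded on $H^t(\Omega)$ if and only if $P$ and $R$ are proportional. Without (a) or (b), the same equivalence holds for the problem on $H^t(\rho\Omega)$, for almost every $\rho>0$.*

*Proof.* If $P=\kappa S$, take $K=\kappa I$. Conversely, suppose that the gain is bounded. By (6), $\Pi_\delta(k\hat\varphi)=\Pi_\delta\widehat{L\varphi}$, so Lemma 4 applies to the first factor in (7).

In case (a), and for almost every dilate in general, the two factors are $o(\sqrt\delta)$ and $O(\sqrt\delta)$, by Lemmas 4 and 3. In case (b), they are $o(\delta)$ and $O(1)$. Thus (7) holds, and Lemma 2 applies. ∎

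Condition (a) holds with $N=0$ for Matérn and squared exponential covariances, their anisotropic versions, and sums of these. Condition (10) holds whenever both covariance functions are Lipschitz.

Together with Example 1, the theorem shows how restrictive the commutation hypothesis of [8, Theorem 7] is on a bounded domain.

**Corollary 6.** *In the cases covered by Theorem 5, $P$ and $R$ commute only if they are proportional.*

Example 1 shows that richness cannot be dropped. The next example shows that the exceptional dilates are real and that the exponent in (10) is sharp. It uses a construction, familiar from the theory of Krein and de Branges [3], of different spectral measures that give the same covariance on an interval.

**Example 7.** Let $\mathcal H=L^2(-\pi,\pi)$ and $0<b<1$. There exist positive, integrable spectral densities $p$ and $r$ such that (10) holds with $|x|^b$ in place of $|x|$, the covariances are not proportional, and the gain is bounded.

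Choose $\gamma\in(b/2,1/2)$. Put $z_0=0$ and $z_{\pm n}=\pm(n-\gamma/2)$ for $n\ge1$. Since $\sup|z_n-n|<1/4$, Kadec's theorem [17, Chapter 1] shows that $\{e_{z_n}\}$ is a Riesz basis of $\mathcal H$. The $z_n$ are the zeros, all simple, of the odd entire function
$$
B(z)=\frac{z}{\Gamma(1-\frac\gamma2+z)\Gamma(1-\frac\gamma2-z)}
=\frac{z\,\Gamma(z+\frac\gamma2)}{\pi\,\Gamma(z+1-\frac\gamma2)}\,\sin\pi\big(z+\tfrac\gamma2\big).
$$
Stirling's formula in the right half-plane and oddness give $|B'(z_n)|\asymp\langle n\rangle^\gamma$. They also give
$$
|B(z)|\ge c|z|^\gamma e^{\pi|\operatorname{Im}z|}\quad\text{on the circles }|z|=z_l+\tfrac12,\ l\text{ large}.
\tag{11}
$$

Take any positive even sequence $s_n\asymp\langle n\rangle^{-1-b}$, and put
$$
m_n=\frac1{s_nB'(z_n)^2},\qquad
M(z)=-\frac{m_0}z+\sum_{n\ge1}m_n\Big(\frac1{z_n-z}+\frac1{-z_n-z}\Big).
$$
The series converges because $m_n\asymp\langle n\rangle^{1+b-2\gamma}$ and $b<2\gamma$. The function $M$ is odd, and $\operatorname{Im}M(z)$ has the sign of $\operatorname{Im}z$. The function
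$$
g(\xi)=\frac1{\pi B(\xi)^2(M(\xi)^2+1)}
$$
extends to a positive, even, continuous function on $\mathbb R$. We claim that
$$
\int_{\mathbb R} e^{ix\xi}g(\xi)\,d\xi=\sum_ns_ne^{ixz_n}\quad\text{for }|x|<2\pi .
\tag{12}
$$

Put $f_\pm(z)=e^{ixz}B(z)^{-2}(M(z)\pm i)^{-1}$, so that $e^{ix\xi}g(\xi)=(f_-(\xi)-f_+(\xi))/(2\pi i)$. We have $|M\pm i|\ge1$ in the half-plane $\pm\operatorname{Im}z\ge0$. The only singularities of $f_\pm$ there are simple poles at the $z_n$, with residues $-s_ne^{ixz_n}$.

On the semicircles from (11), $|f_\pm(z)|\le C|z|^{-2\gamma}e^{-(2\pi-|x|)|\operatorname{Im}z|}$, so their contributions tend to zero by Jordan's lemma. The principal value integrals of $f_\pm$ over $|\xi|<z_l+1/2$ therefore tend to $\mp\pi i\sum_ns_ne^{ixz_n}$. Taking $x=0$ shows that $g$ is integrable, and (12) follows.

Apply this construction to two such sequences $p_n,r_n$ with nonconstant ratio, and let $p,r$ be the resulting densities. By (12),
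$$
Pu=\sum_np_n\hat u(-z_n)e_{z_n},\qquad Ru=\sum_nr_n\hat u(-z_n)e_{z_n}.
$$
The operator defined by $Ke_{z_n}=p_n(p_n+r_n)^{-1}e_{z_n}$ is bounded by the Riesz basis property, and $KS=P$. It is not scalar and $S$ has dense range, so $P$ and $R$ are not proportional. Finally, $\sum_n\langle n\rangle^{-1-b}(1-\cos xz_n)\le C|x|^b$, which gives the stated version of (10).

### 3.3. Kalman filter with a small lower bound

Replacing $R$ by $R+\varepsilon I$ restores the hypothesis of [8, Theorem 3]. The gain becomes
$$
K_\varepsilon=P(S+\varepsilon I)^{-1}.
$$
For commuting covariances, $\|K_\varepsilon\|\le1$. For arbitrary covariances, $P^2\le\|P\|S$ and the spectral theorem give
$$
\|K_\varepsilon\|\le\tfrac12\|P\|^{1/2}\varepsilon^{-1/2}.
\tag{13}
$$
We now determine the exact order for Matérn covariances. The noise is allowed to be cylindrical.

**Theorem 8.** *Let $\mathcal H=L^2(\Omega)$ and*
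$$
p(\xi)=c_1(1+\ell_1^2|\xi|^2)^{-\alpha},\qquad r(\xi)=c_2(1+\ell_2^2|\xi|^2)^{-\beta},
$$
*where $c_1,c_2,\ell_1,\ell_2,\beta>0$, $\alpha>d/2$, and $(\alpha,\ell_1)\ne(\beta,\ell_2)$. Put $\sigma=\min(\alpha,\beta)$. Then, as $\varepsilon\to0$,*
$$
\|K_\varepsilon\|^2\asymp V(\varepsilon):=
\begin{cases}
1,&\sigma<1/2,\\
\log(1/\varepsilon),&\sigma=1/2,\\
\varepsilon^{-1+1/(2\sigma)},&\sigma>1/2.
\end{cases}
$$
*For $\varepsilon=0$, the gain is bounded if and only if $\sigma<1/2$.*

*Proof.* Let $0<\varepsilon\le1/2$. All constants are independent of $\varepsilon$ and $\delta$. Note that $w(\xi)\asymp\langle\xi\rangle^{-2\sigma}$.

*A preliminary estimate.* For $|h|\le a\delta$, define $T=T_{\delta,h}$ by
$$
Tv(x)=\lambda^{-d}v\big((x-h)/\lambda\big),\qquad \widehat{Tv}(\xi)=e^{ih\cdot\xi}\hat v(\lambda\xi).
$$
It maps $L^2(\Omega)$ into itself, where functions are extended by zero. For fixed $s\le0$,
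$$
\|Tv-v\|_{H^s}^2\le C\int\langle\xi\rangle^{2s}\min(1,\delta^2\langle\xi\rangle^2)|\hat v(\xi)|^2d\xi,
\qquad v\in L^2(\Omega).
\tag{14}
$$
To see this, start from
$$
|\widehat{Tv}(\xi)-\hat v(\xi)|\le C\min(1,\delta\langle\xi\rangle)\Big(|\hat v(\xi)|+|\hat v(\lambda\xi)|+\frac1\delta\int_\lambda^1|\nabla\hat v(\rho\xi)|\,d\rho\Big).
$$
The weight $\omega(\xi)=\langle\xi\rangle^s\min(1,\delta\langle\xi\rangle)$ satisfies $\omega(\rho\xi)\asymp\omega(\xi)$ for $1/2\le\rho\le1$, and $\omega(\xi+\eta)\le C\omega(\xi)\langle\eta\rangle^{|s|+1}$. Since $v$ is supported in $\overline\Omega$, each $\partial_j\hat v$ is the convolution of $\hat v$ with a fixed Schwartz function. Young's inequality gives $\|\omega\nabla\hat v\|_{L^2}\le C\|\omega\hat v\|_{L^2}$, and (14) follows.

*Upper bound.* We use the translation method of Savaré [14], which was developed for nonlocal operators in [1]. Let $f\in\mathcal H$ be real with $|f|\le1$, and put $u=K_\varepsilon^*f=(S+\varepsilon I)^{-1}Pf$. Define the translation invariant form
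$$
q(v)=\int|\hat v|^2\big(w+(2\pi)^{-d}\varepsilon\big)\,d\xi,\qquad v\in L^2(\mathbb R^d).
$$
On $L^2(\Omega)$, it is the form of $S+\varepsilon I$. Hence $q(u)=\langle u,Pf\rangle\le\|P\|^{1/2}q(u)^{1/2}$, so $q(u)\le C$.

Put $\Lambda=1+\|u\|_{H^{1-2\alpha}}$, which is finite because $\alpha>1/2$. The weight in $q$ is nonincreasing along rays, so $q(Tu)\le\lambda^{-d}q(u)$. The equation for $u$ and (14) give
$$
q(Tu-u)=q(Tu)-q(u)-2\langle Tu-u,Pf\rangle\le C\delta+C\|Tu-u\|_{H^{-2\alpha}}\le C\Lambda\delta .
$$
If $\tau_h$ denotes translation by $h$, then
$$
\tau_hu-u=\tau_h(u-T_{\delta,0}u)+(T_{\delta,h}u-u).
$$
Taking $\delta=|h|/a$, we get $q(\tau_hu-u)\le C\Lambda|h|$ for $|h|\le a/2$. For larger $h$, this follows from $q(u)\le C$.

Let $\Delta_n=\{\xi:2^n\le\langle\xi\rangle<2^{n+1}\}$. For $n\ge1$, we have $\sum_j|e^{i2^{-n}\xi_j}-1|^2\ge c$ on $\Delta_n$. Using $q(u)\le C$ for $n=0$, we conclude that
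$$
(2^{-2\sigma n}+\varepsilon)\int_{\Delta_n}|\hat u|^2d\xi\le C\Lambda2^{-n},\qquad n\ge0 .
\tag{15}
$$
Since $1-4\alpha+2\sigma\le1-2\alpha<0$, summation gives
$$
(\Lambda-1)^2\le C\Lambda\sum_n2^{(1-4\alpha+2\sigma)n}\le C\Lambda .
$$
Thus $\Lambda\le C$. Summing (15) once more,
$$
|u|^2\le C\sum_{n\ge0}\frac{2^{-n}}{2^{-2\sigma n}+\varepsilon}\le CV(\varepsilon).
\tag{16}
$$
Estimates (15), with $\Lambda\le C$, and (16) extend to complex $f$ by taking real and imaginary parts.

*Lower bound.* For $\sigma<1/2$, it follows from $\|P\|\le\|K_\varepsilon\|(\|S\|+1)$. Assume $\sigma\ge1/2$.

The covariance kernels are even, integrable, and real analytic away from the origin. If they were proportional near the origin, they would be proportional everywhere, and so would $p$ and $r$. Hence $P$ and $R$ are not proportional.

Consider for a moment the state space $H^\sigma(\Omega)$. For this space, $u\mapsto\hat u$ is an isomorphism of the dual onto $\mathcal E_\Omega$. Formula (6) therefore defines a bounded operator $L$ with $SL=P$, so the gain is bounded on $H^\sigma(\Omega)$. By Lemma 2 with $t=\sigma$, condition (7) must fail. In view of Lemma 3, there are $\varphi\in\mathcal D$ and $\delta_0>0$ such that $F=k\hat\varphi$ satisfies
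$$
\|\Pi_\delta F\|_w\ge c\sqrt\delta\quad\text{for }0<\delta\le\delta_0 .
\tag{17}
$$

Return to $L^2(\Omega)$, and put $u_\varepsilon=K_\varepsilon^*\varphi$. Let $J:L^2(\Omega)\to\mathcal E$ be the Fourier transform. Then $S=J^*J$ and $P\varphi=J^*F$, so
$$
\hat u_\varepsilon=JJ^*(JJ^*+\varepsilon I)^{-1}F\longrightarrow QF\quad\text{in }\mathcal E.
$$
From $S(u_\varepsilon-u_{\varepsilon/2})=\frac\varepsilon2u_{\varepsilon/2}-\varepsilon u_\varepsilon$ and (16), we get $\|\hat u_\varepsilon-\hat u_{\varepsilon/2}\|_w^2\le C\varepsilon V(\varepsilon)$. Summing the norms over $\varepsilon,\varepsilon/2,\dots$ gives
$$
\|QF-\hat u_\varepsilon\|_w^2\le C\varepsilon V(\varepsilon).
$$
Together with (17), this shows that, for a sufficiently large constant $C_1$,
$$
\|\Pi_\delta\hat u_\varepsilon\|_w^2\ge c\delta\quad\text{whenever }C_1\varepsilon V(\varepsilon)\le\delta\le\delta_0 .
\tag{18}
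$$

Put $E_n=2^{-2\sigma n}\int_{\Delta_n}|\hat u_\varepsilon|^2d\xi$. Since $T_{\delta,0}u_\varepsilon\in L^2(\lambda\Omega)$, relations (18), (4) and (14) with $s=-\sigma$ yield
$$
c\delta\le\sum_{n\ge0}\min(1,\delta^24^n)E_n .
$$
By (15), $E_n\le C2^{-n}$. The terms with $2^n\delta\notin[\eta,1/\eta]$ therefore contribute at most $C\eta\delta$. Fix $\eta>0$ so small that this is at most half of the left side. For every $\delta$ in the range (18), we obtain
$$
\sum_{n:\ \eta\le2^n\delta\le1/\eta}\ \int_{\Delta_n}|\hat u_\varepsilon|^2d\xi\ge c\,\delta^{1-2\sigma}.
\tag{19}
$$

If $\sigma>1/2$, take $\delta=C_1\varepsilon^{1/(2\sigma)}$. If $\sigma=1/2$, the range (18) contains at least $c\log(1/\varepsilon)$ values of $\delta$ whose index sets in (19) are disjoint, and we add their contributions. In both cases, $|K_\varepsilon^*\varphi|^2\ge cV(\varepsilon)$ for small $\varepsilon$.

*The case $\varepsilon=0$.* If the gain is bounded, then $K_\varepsilon=KS(S+\varepsilon I)^{-1}$ is uniformly bounded. Conversely, if $K_\varepsilon$ is uniformly bounded, then letting $\varepsilon\to0$ in $Pu=K_\varepsilon(Su+\varepsilon u)$ gives (5). ∎

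Since $\sigma$ may be arbitrarily large, the exponent $1/2$ in (13) cannot be improved even within the Matérn family. The lower bound is attained by one fixed smooth average $\langle\varphi,K_\varepsilon y\rangle$ of the analysis, taken away from the boundary.

The theorem also shows that (3) cannot be omitted from Theorem 5. For $d=1$, the gain is bounded exactly when $\beta<1/2$, while the noise is $\sigma$-additive exactly when $\beta>1/2$.

## 4. Bayesian approach

Under (3), the pair $(X,Y)$ is a Gaussian random element of $\mathcal H\times\mathcal H$. By a *version of the posterior* we mean a regular conditional distribution $y\mapsto\mu^y$ of $X$ given $Y$. No likelihood or normalizing constant is involved.

The following proof is a local form of LaGatta's result [10, Theorem 3] that an everywhere continuous version requires a bounded gain.

**Theorem 9.** *In each of the cases covered by Theorem 5, the following alternative holds. If $P=\kappa S$, then $\mathcal N(\kappa y,(1-\kappa)P)$ is a version of the posterior, and it is weakly continuous on $\mathcal H$. If $P$ and $R$ are not proportional, then no version of the posterior is weakly continuous at any point of $\mathcal H$.*

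*Proof.* If $P=\kappa S$, then $X-\kappa Y$ is uncorrelated with $Y$ and has covariance $(1-\kappa)P$. This proves the first assertion.

For the second, suppose that a version is weakly continuous at $y_0$. By Theorem 5, it suffices to prove (5).

Let $X^a=\mathrm E(X\mid Y)$. The pair $(X^a,Y)$ is Gaussian, and $X-X^a$ is independent of $Y$; see, e.g., [15, Theorem 3.3]. Thus $\mu^Y$ is almost surely the distribution of $X-X^a$ translated by $X^a$.

Choose an open ball $O$ about the origin, of radius $b$, such that $\mu^{y_0}(O)>1/2$ and $\Pr(X-X^a\in O)>1/2$. By weak continuity, there is $\eta>0$ such that $\mu^y(O)>1/2$ whenever $|y-y_0|<2\eta$. Two sets of probability greater than $1/2$ intersect. Applying this to $O$ and $X^a+O$ shows that, almost surely,
$$
|Y-y_0|<2\eta\quad\Longrightarrow\quad|X^a|\le2b .
\tag{20}
$$

Take a real $u\in\mathcal H'$, $u\ne0$, normalized so that $Z=\langle u,Y\rangle$ has variance one. Gaussian regression gives
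$$
Y=Y'+Z\,Su,\qquad X^a=X'+Z\,Pu,
$$
with $(X',Y')$ independent of $Z$. By (20) and Fubini's theorem, almost every value of $(X',Y')$ satisfies
$$
|Y'+zSu-y_0|<2\eta\quad\Longrightarrow\quad|X'+zPu|\le2b
$$
for almost all $z\in\mathbb R$, and hence for all $z$ by continuity.

Since $S$ has dense range, $\Pr(|Y-y_0|<\eta)>0$. For one of these values of $(X',Y')$, the line $Y'+zSu$ therefore passes within distance $\eta$ of $y_0$. The bound $|X'+zPu|\le2b$ then holds on an interval of length $2\eta/|Su|$. Comparing its endpoints gives
$$
|Pu|\le\frac{2b}\eta\,|Su| .
$$
The constant does not depend on $u$, so (5) holds. ∎

**Remark 10.** The closest earlier work describes solutions of the covariance equation $Su=f$ on a bounded region. For rational spectra on an interval, they may contain Dirac masses and their derivatives at the endpoints [18]. Ramm [13] developed this theory for a class of random fields built from elliptic operators, and also studied the perturbed equation $\varepsilon u+Su=f$. For elliptic symbols on smooth domains, the boundary singularities follow from Wiener–Hopf factorization [4], which suggests the threshold and the exponent in Theorem 8.

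To obtain ill-posedness from such a description, one must still exclude that the singular terms vanish for all right-hand sides $f=P\varphi$. They do vanish for proportional covariances, and Examples 1 and 7 give other cases with a bounded gain. Lemma 2 excludes such cancellation without factorization or ellipticity, so Theorem 5 also covers squared exponential and irregular spectra, as well as convex domains with corners. The use of a boundary layer in that lemma is in the spirit of Hadamard's variation of the domain [6].

Corollary 6 is related to the known classifications of commuting Toeplitz matrices [5] and commuting truncated Toeplitz operators [2]. Those are one-dimensional results about exact commutation, whereas Theorem 5 assumes only the inequality (5) and holds in every dimension. The ill-posedness of Gaussian process regression found in [7] has a different source, the estimation of a length scale; here both covariances are known.
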